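\documentclass[a4paper,final]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Pareto optimal balanced exchange is far from truthful under additive utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a market without money in which $n$ agents exchange agent-specific goods over a capacitated network, each receiving as much as she gives. Every agent privately knows which goods she accepts and has an additive utility over them. A mechanism may assign only goods reported as acceptable. We show that, in the worst case, Pareto optimality forces gains from misreporting that grow polynomially with $n$.

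If an unacceptable good merely yields no utility, every deterministic Pareto optimal mechanism lets some agent multiply her utility by $n/2-O(1)$. This is tight up to a factor of two, since a factor of $n$ is attainable for divisible goods. If agents never list a good that they do not accept, the factor is still $\Omega(\sqrt{n/\log n})$. For lotteries over Pareto optimal exchanges, we prove lower bounds of $\Omega(\sqrt n)$ and $\Omega(n^{1/4})$ in these two settings, even under Bayesian incentives. The deterministic bounds remain polynomial if we tolerate Pareto improvements that raise no utility by more than a constant factor.
\end{abstract}

\section{Background and Contribution}

Time banks, shift exchanges and debt-relief schemes operate without money and require each participant to receive exactly as much as she provides. Eirinakis, Mourtos and Samaris \cite{EMS} model such a \emph{balanced exchange} as a circulation in a capacitated directed graph whose nodes are the agents. They characterise Pareto optimality under lexicographic preferences. They also show how to compute a Pareto optimal exchange of maximum weight when the arc weights are concordant with the preferences, as cardinal utilities are. Their methods take the preferences as input. We ask how far this input can be trusted when the agents themselves supply it.

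If every agent has a single unit and strict preferences, Top Trading Cycles (TTC) \cite{SS} is individually rational, Pareto optimal and strategy-proof \cite{Roth}. With several indivisible units and responsive preferences, Bir\'o, Klijn and P\'apai \cite{BKP} prove that the three properties are in general incompatible; see also \cite{Sonmez,Todo}. Such a result exhibits a profitable lie but does not say how profitable lies must be. It leaves room for an efficient mechanism in which nobody can do better than, say, double her utility.

Let us recall how the literature has responded. One direction restricts the preferences to very few indifference classes \cite{Andersson,MW}. Another keeps strategy-proofness and gives up efficiency by segmenting the market \cite{Papai,BKP}. A third keeps some form of efficiency and rules out only particular manipulations \cite{BKPserial,CF}, or shows that manipulations are hard to compute \cite{Fujita}.

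In other markets, the size of the gain has been measured by the \emph{incentive ratio} \cite{CDZ}, i.e., the largest factor by which a misreport can increase an agent's utility. This ratio is $2$ for linear Fisher markets \cite{CDZZ} and at most $2$ for Nash bargaining in one-sided matching \cite{TV}. Closest to our question is the work of Polak \cite{Polak}, who shows that it is unbounded for competitive equilibria of classical exchange economies, where exact incentive compatibility was already known to fail \cite{Hurwicz}. That result concerns one particular mechanism and has no balance constraint. We know of no earlier bound that grows with the number of agents and applies to all efficient mechanisms for balanced exchange.

Our contribution is a set of such bounds for additive utilities. We distinguish two kinds of misreport. A \emph{safe} report lists only goods that the agent truly accepts, so it is harmless however much she dislikes the rest. When we allow \emph{all} reports, an unacceptable good counts as worthless. Table~\ref{tab} gives our lower bounds on the worst-case incentive ratio over networks with $n$ agents. A simple mechanism (Section~\ref{sec:upper}) attains ratio $n$ in all four cells, so the first bound is tight up to a factor of two. We do not claim that the other three are tight.

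\begin{table}[h]
\centering
\begin{tabular}{l|cc}
 & all reports & safe reports\\ \hline
deterministic, Pareto optimal & $\lfloor (n-3)/2\rfloor$ & $\Omega(\sqrt{n/\log n})$\\
lottery over Pareto optimal exchanges & $\Omega(\sqrt n)$ & $\Omega(n^{1/4})$
\end{tabular}
\caption{Lower bounds on the incentive ratio of every mechanism.}\label{tab}
\end{table}

The first row does not depend on exact efficiency. Suppose that a mechanism has incentive ratio $\alpha$ and that no Pareto improvement of its outcome multiplies a utility by more than $\rho$. Then $\alpha\rho=\Omega(n)$ for all reports, and $\alpha^2\rho\log(6\alpha\rho)=\Omega(n)$ for safe reports. Throughout, Pareto optimality refers to the additive utilities. This is more demanding than the lexicographic notion of \cite{EMS}, to which our bounds do not apply.

The difficulty is that an agent has very little bargaining power. She cannot ask for compensation in return for taking part, and can only refuse individual goods. Our proofs therefore use two consecutive misreports of the same agent. A \emph{threat} secures her a short cycle that obstructs trade valuable to others. A \emph{bluff} declares that she values this short cycle but prefers a scarce good. Approximate truthfulness entitles the bluffer to a share of what the threat would bring, and Pareto optimality then forces the others to buy her off with the scarce good. We arrange that many agents can each do this for the same good.

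Section~\ref{sec:def} contains the definitions and Section~\ref{sec:line} the building block of our networks. Section~\ref{sec:all} treats all reports and Section~\ref{sec:safe} safe reports. Bayesian incentives, indivisible goods and open questions are discussed in Section~\ref{sec:end}.

\section{Definitions and Notation}\label{sec:def}

A \emph{network} is a publicly known simple directed graph $D=(V,A,c)$ with $n=|V|$ agents and capacities $c:A\to\mathbb{R}^{+}$. The flow on an arc $(v,u)$ is the quantity that $v$ receives from $u$. Goods are divisible until Section~\ref{sec:end}.

The \emph{type} of an agent $v$ consists of a set $A_v$ of outgoing arcs that she \emph{accepts} and a weight $l_v(e)>0$ for each $e\in A_v$. Equal weights are allowed. A \emph{profile} assigns a type to every agent. An \emph{exchange} for a profile is a circulation $x$ with $0\le x\le c$ that uses only accepted arcs. Equivalently, it is a packing of cycles as in \cite{EMS}. The \emph{volume} of $v$ is the total flow leaving $v$, and her utility is
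\[
u_v(x)=\sum_{e\in A_v}l_v(e)\,x(e).
\]

\begin{definition}
Let $\rho\ge1$. An exchange $x$ is \emph{$\rho$-efficient} if there is no exchange $y$ such that $u_v(y)\ge u_v(x)$ for every $v$ and $u_v(y)>\rho\,u_v(x)$ for some $v$. It is \emph{Pareto optimal} if it is $1$-efficient.
\end{definition}

A \emph{mechanism} for $D$ maps every reported profile to an exchange for that profile, or to a lottery over such exchanges. Individual rationality is thus built in. We call a mechanism \emph{$\rho$-efficient} (\emph{Pareto optimal} if $\rho=1$) when it is deterministic and always returns a $\rho$-efficient exchange. Since the expectation of a lottery is itself an exchange, this also covers lotteries that are efficient ex ante. A randomised mechanism is \emph{ex post Pareto optimal} if every exchange it may return is Pareto optimal.

\begin{definition}
Let $\alpha\ge1$. A mechanism is \emph{$\alpha$-truthful against all reports} if, whatever the others report, no report gives an agent more than $\alpha$ times the expected utility of her true report. Both utilities are computed from her true type. The mechanism is \emph{$\alpha$-truthful against safe reports} if this holds for every report whose accepted set is contained in her true one.
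\end{definition}

Isolated agents can be added to any network, so an impossibility for at most $n$ agents is also one for exactly $n$ agents.

\section{Proportional Shares}\label{sec:upper}

We begin with the benchmark for our lower bounds. It rests on the folklore idea of guaranteeing every agent a $1/n$ share of her best outcome.

\begin{theorem}\label{thm:upper}
Every network has a Pareto optimal mechanism that is $n$-truthful against all reports. For rational data it runs in polynomial time.
\end{theorem}

\begin{proof}
For each agent $v$, compute an exchange $x^v$ that maximises $u_v$. Return an exchange that maximises $\sum_v u_v(x)$ subject to $u_v(x)\ge u_v(x^v)/n$ for all $v$. This linear program is feasible, as the average of the $x^v$ satisfies its constraints. Its optimum is Pareto optimal, because a Pareto improvement would be feasible and have a larger value.

Suppose that a misreport of $v$ leads to $x'$. Decompose $x'$ into simple cycles and delete those that leave $v$ through an arc she does not truly accept. A simple cycle leaves $v$ at most once, so her true utility is unchanged. What remains is an exchange for the true profile. Hence $u_v(x')\le u_v(x^v)$, with $x^v$ taken at the true profile, and this is at most $n$ times her truthful utility.
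\end{proof}

\section{Lines of Traders}\label{sec:line}

For positive integers $K,P,L$, a \emph{$(K,P,L)$-line} consists of an \emph{entry} $o$ and $K$ \emph{stations}. Station $j$ has a \emph{trader} $t_j$, a \emph{keeper} $a_j$ and a set $G_j$ of $P$ \emph{gates}. The arcs, all of capacity $L$, are as follows:
\begin{itemize}
\item[(i)] the arcs $(g,a_j)$ for $g\in G_j$, and the \emph{bottleneck} $(a_j,t_j)$;
\item[(ii)] the \emph{local} arcs $(t_j,g)$ for $g\in G_j$;
\item[(iii)] the \emph{forward} arcs $(t_j,g)$ for $g\in G_{j+1}$ and $j<K$;
\item[(iv)] the arcs $(o,g)$ for $g\in G_1$.
\end{itemize}
When $P=1$, the keeper is herself the only gate and the arc $(g,a_j)$ is omitted. A line therefore has $2K+1$ agents if $P=1$, and at most $K(P+2)+1$ in general.

In our networks, no other arc touches a gate or a keeper, and no other arc leaves an entry. Every agent who is not a trader is \emph{passive}: in all profiles we consider, she accepts all her outgoing arcs with weight $1$. Her utility is thus her volume.

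Given an exchange, let $s_j$ be the total flow on the local arcs of $t_j$. Let $f_j$ be the flow entering $G_j$ from its \emph{predecessor}, which is $t_{j-1}$ for $j>1$ and $o$ for $j=1$. The bottleneck carries
\begin{equation}\label{eq:bottleneck}
f_j+s_j\le L .
\end{equation}
No arc entering or leaving a gate carries more than the bottleneck, so (\ref{eq:bottleneck}) implies all capacity constraints of the line. Note also that $s_j$ cancels from the conservation equation of $t_j$. In other words, $t_j$ has a net inflow of $f_j$ from her station.

We need two facts. The first says that trade along the line can displace local trade without harming the gates or the keeper.

\begin{lemma}\label{lem:push}
Suppose that the predecessor of $G_j$ accepts her arcs into $G_j$, and let $0\le\Delta\le L-f_j$. The flows entering and leaving the gates and the keeper of station $j$ can be changed so that $f_j$ rises by $\Delta$ and $s_j$ falls by $\min\{s_j,\Delta\}$. The change respects the capacities, preserves conservation at the gates and the keeper, and reduces none of their volumes.
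\end{lemma}

\begin{proof}
Remove $\min\{s_j,\Delta\}$ units from the local arcs. Add the same amounts to the arcs from the predecessor to the same gates. Send the rest of $\Delta$ from the predecessor through any gate and the keeper to $t_j$. The bottleneck now carries $f_j+\max\{s_j,\Delta\}\le L$.
\end{proof}

A trader \emph{threatens} if she reports that she accepts only her local arcs. The second fact says that a threat succeeds.

\begin{lemma}\label{lem:threat}
If $t_j$ threatens then, whatever the other traders report, every $\rho$-efficient exchange has $s_j\ge\sigma L$, where $\sigma=P/(P+\rho-1)$. In particular, $\sigma=1$ if $\rho=1$, and $\sigma\ge1/2$ if $P\ge\rho$.
\end{lemma}

\begin{proof}
The outflow of $t_j$ is $s_j$ and her inflow is at least $f_j+s_j$, so $f_j=0$. The gates therefore have total volume $s_j$, and some gate $g$ has volume at most $s_j/P$. Adding $L-s_j$ units to the cycle through $t_j$, $g$ and $a_j$ is feasible and harms nobody. Hence $L-s_j\le(\rho-1)s_j/P$.
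\end{proof}

\section{All Reports}\label{sec:all}

We now show that Theorem~\ref{thm:upper} is essentially best possible.

\begin{theorem}\label{thm:all}
Let $\alpha,\rho\ge1$. In each of the following cases there is a network on which no mechanism of the stated kind is $\alpha$-truthful against all reports:
\begin{itemize}
\item[(i)] Pareto optimal mechanisms, with $2\lfloor\alpha\rfloor+5$ agents;
\item[(ii)] $\rho$-efficient mechanisms, with at most $20\alpha\rho$ agents;
\item[(iii)] ex post Pareto optimal mechanisms, with $2\lfloor\alpha^2\rfloor+5$ agents.
\end{itemize}
\end{theorem}

The network consists of a $(K,P,L)$-line, an agent $w$ who owns the scarce good, and $B$ \emph{carriers}; see Figure~\ref{fig}. We add the \emph{exit} arcs $(t_j,w)$ and the arc $(w,o)$, all of capacity $1$. For every carrier $b$ we add the \emph{return} arcs $(t_j,b)$, $j\le K$, and the arc $(b,o)$, all of capacity $L$. We write $z_j$ for the flow on $(t_j,w)$.

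Fix an integer $N\ge2$. Besides the threat, a trader has two relevant types.
\begin{itemize}
\item The \emph{plain} type accepts the exit arc with weight $1$ and the forward arcs with weight $1/(N-1)$.
\item The \emph{bluff} type accepts the exit arc with weight $1$, the local arcs with weight $1/N$ and the return arcs with weight $1/(NL)$.
\end{itemize}

\begin{figure}[tbp]
\centering
\begin{tikzpicture}[thick,scale=1.1,every node/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
\node (o) at (0,0) {$o$};
\node (a1) at (1.4,0) {$a_1$}; \node (t1) at (2.8,0) {$t_1$};
\node (a2) at (4.2,0) {$a_2$}; \node (t2) at (5.6,0) {$t_2$};
\node (a3) at (7,0) {$a_3$};   \node (t3) at (8.4,0) {$t_3$};
\node (w) at (4.2,2) {$w$};    \node (b) at (4.2,-2.4) {$b$};
\draw[->] (o)--(a1); \draw[->] (t1)--(a2); \draw[->] (t2)--(a3);
\foreach \j in {1,2,3}{
 \draw[->] (a\j)--(t\j);
 \draw[->] (t\j) to[bend left=25] (a\j);
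 \draw[->,dashed] (t\j)--(w);
 \draw[->] (t\j)--(b);}
\draw[->,dashed] (w)--(o); \draw[->] (b)--(o);
\end{tikzpicture}
\caption{The network of Theorem~\ref{thm:all} for $K=3$ and $P=B=1$. Dashed arcs have capacity $1$ and all others have capacity $L$.}\label{fig}
\end{figure}

A bluff cuts off the later traders and opens a valuable cycle through the earlier ones. We first show that the earlier traders would give up the scarce good to keep this cycle clear.

\begin{lemma}\label{lem:buy}
Suppose that $t_i$ bluffs and all other traders are plain. Let $x$ be an exchange with $s_i\ge Nd$, where $d=1-z_i$. Then there is an exchange in which nobody is worse off and a carrier whose volume in $x$ is at most $L/B$ gains $(N-1)d$.
\end{lemma}

\begin{proof}
No flow reaches the stations after $i$. Let $r$ be the total volume of the carriers, all of which comes from $t_i$. For $j\le i$ we have $f_j=r+z_j+\dots+z_i\le r+1$.

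Set the exit flow of $t_i$ and the flow on $(w,o)$ to $1$, and all other exit flows to $0$. Send $(N-1)d$ further units from $t_i$ to $o$ through a carrier of least volume; her volume is at most $r/B\le L/B$. Conservation now requires every $f_j$ with $j\le i$ to take the value
\[
r+(N-1)d+1=f_i+Nd\le f_i+s_i\le L,
\]
and Lemma~\ref{lem:push} achieves this.

No passive agent loses volume. Trader $t_i$ gains $d$ on her exit arc and loses $Nd$ local units, which are worth $d$ to her. A trader $t_j$ with $j<i$ loses $z_j\le d$. Her forward flow rises by at least $(N-1)d$, which is worth at least $d$ to her.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Assume that a mechanism of the stated kind is $\alpha$-truthful against all reports. When all traders are plain, every cycle of accepted arcs contains $(w,o)$. Thus $\sum_j z_j\le1$ and every $f_j\le1$, so some trader $t_i$ has expected utility at most $1/K+1/(N-1)$.

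From now on, all flows refer to the profile in which $t_i$ bluffs and the others are plain. As a plain $t_i$ could bluff,
\begin{equation}\label{eq:plain}
\mathbb{E}[z_i]\le\alpha\Big(\frac1K+\frac1{N-1}\Big).
\end{equation}
A trader whose true type is the bluff could threaten, and her return arcs are worth at most $1/N$ in total. Hence Lemma~\ref{lem:threat} gives
\begin{equation}\label{eq:bluff}
\mathbb{E}\Big[z_i+\frac{s_i}{N}\Big]+\frac1N\ \ge\ \frac{\sigma L}{\alpha N}.
\end{equation}

In cases (i) and (ii) the mechanism is deterministic, and we take $L=\lceil\alpha(N+2)/\sigma\rceil$. Then (\ref{eq:bluff}) yields $s_i\ge N(1-z_i)+1$. By Lemma~\ref{lem:buy} and $\rho$-efficiency, $(N-1)(1-z_i)\le(\rho-1)L/B$. Together with (\ref{eq:plain}), this gives
\begin{equation}\label{eq:final}
1\ \le\ \frac{\alpha}{K}+\frac{\alpha}{N-1}+\frac{(\rho-1)L}{B(N-1)} .
\end{equation}
As $N$ grows, the right-hand side tends to $\alpha/K+\alpha(\rho-1)/(\sigma B)$. If this limit is below $1$, a large $N$ gives a contradiction.

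For (i), take $P=B=1$ and $K=\lfloor\alpha\rfloor+1$. The limit is $\alpha/K<1$, and there are $2K+3$ agents.

For (ii), take $K=\lceil2\alpha\rceil$, $P=\lceil\rho\rceil$ and $B=\lceil4\alpha\rho\rceil$. The limit is at most $1/2+(\rho-1)/(2\rho)<1$. The number of agents is at most $K(P+2)+B+2\le12\alpha\rho+5\alpha\rho+2\le20\alpha\rho$.

For (iii), take $P=B=1$, $K=\lfloor\alpha^2\rfloor+1$ and $L=N^2$; here $\sigma=1$. By Lemma~\ref{lem:buy}, a Pareto optimal exchange has $z_i=1$ or $s_i<N(1-z_i)$. In both cases $z_i+s_i/N\le1+Nz_i$. Then (\ref{eq:bluff}) gives $\mathbb{E}[z_i]\ge1/\alpha-2/N$. Since $1/\alpha>\alpha/K$, this contradicts (\ref{eq:plain}) for large $N$.
\end{proof}

\begin{example}
In the network of Figure~\ref{fig}, let $N=8$ and $L=20$. Suppose that a Pareto optimal mechanism is $2$-truthful against all reports. When all traders are plain, one of them, say $t_3$, has utility at most $1/3+1/7<1/2$.

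A threat would give her $20$ local units, so her bluff must earn a reported utility of at least $5/4$. If the unit of $w$ went to $t_1$, this would require $s_3\ge9$. Then $t_3$ could give up $8$ local units in return for the unit of $w$, while $t_1$ would receive $8$ more forward units, worth $8/7$. Lemma~\ref{lem:buy} excludes every other outcome with $z_3<1$ in the same way. The bluff thus brings $t_3$ the whole unit and more than doubles her true utility. $\blacksquare$
\end{example}

\section{Safe Reports}\label{sec:safe}

The bluff of Section~\ref{sec:all} lists goods that the trader does not accept. This is essential to that proof: if the long cycle were open at the plain profile, it could satisfy all traders at once. In this section the plain type accepts every outgoing arc, so the long cycles must be of little value to the trader who bluffs. We obtain a threat that is still worth buying off in two ways. First we spread its damage over many agents, and then we amplify it through a hierarchy of lines.

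\subsection{Lotteries}

\begin{theorem}\label{thm:lottery}
For every $\alpha\ge1$ there is a network with $O(\alpha^4)$ agents on which no ex post Pareto optimal mechanism is $\alpha$-truthful against safe reports.
\end{theorem}

Let $m=\lfloor24\alpha^2\rfloor+1$, $K=m^2$ and $L=\lceil2\alpha(m+2)\rceil$. Take a $(K,1,L)$-line and an agent $w$, for a total of $2m^2+2$ agents. Add the exit arcs $(t_j,w)$ of capacity $1$, with flows $z_j$, and the arc $(w,o)$ of capacity $m+1$. Close the line by an arc $(t_K,o)$ of capacity $L$. We regard it as the forward arc of $t_K$ and denote its flow by $f_{K+1}$. Conservation gives
\begin{equation}\label{eq:ring}
f_j=f_{K+1}+z_j+\dots+z_K .
\end{equation}

Both the plain and the bluff type accept all three outgoing arcs. The weights of the exit, forward and local arc are, respectively,
\[
\text{plain: }\ 1,\ \frac4{mL},\ \frac2{mL};\qquad\qquad
\text{bluff: }\ 1,\ \frac1{L^2},\ \frac1L .
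\]
Hence the bluff is safe for the plain type, and the threat is safe for the bluff type.

\begin{lemma}\label{lem:many}
If $t_i$ bluffs and all other traders are plain, every Pareto optimal exchange has $z_i=1$ or $s_i\le m+1$.
\end{lemma}

\begin{proof}
Suppose that $z_i<1$ and $s_i>m+1$. By (\ref{eq:bottleneck}) and (\ref{eq:ring}), $f_j\le f_i+m+1<L$ for every $j\le K+1$.

Let $\delta>0$ be sufficiently small and raise $z_i$ by $\delta$. If at least $m$ other traders have positive exit flow, lower $m$ of these flows by $\delta/m$ each. Otherwise the other exit flows sum to less than $m$, and we raise the flow on $(w,o)$ by $\delta$. Next, raise $f_{K+1}$ by $(L-1)\delta$. By (\ref{eq:ring}), each $f_j$ must rise by an amount between $(L-2)\delta$ and $L\delta$. Lemma~\ref{lem:push} achieves this while lowering each $s_j$ by at most $L\delta$.

No passive agent loses volume. Trader $t_i$ gains $\delta$ on her exit arc, loses at most $\delta$ on her local arc, and strictly gains on her forward arc. The utility of any other trader changes by at least
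\[
\frac{4(L-2)\delta}{mL}-\frac{2\delta}{m}-\frac{\delta}{m}=\frac{\delta}{m}\Big(1-\frac8L\Big)\ge0 .
\]
This contradicts Pareto optimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
Assume that such a mechanism exists. The volume of a trader is at most $L$. Hence, when all traders are plain, some $t_i$ has expected utility at most
\[
\frac{m+1}{K}+\frac4m\ \le\ \frac6m\ <\ \frac1{4\alpha^2}.
\]
Let $t_i$ bluff. In both cases of Lemma~\ref{lem:many}, her utility under the bluff type is at most $2z_i+(m+2)/L\le2z_i+1/(2\alpha)$. By Lemma~\ref{lem:threat}, a threat would give that type utility $1$, so its expected utility is at least $1/\alpha$. It follows that $\mathbb{E}[z_i]\ge1/(4\alpha)$. The bluff therefore multiplies the utility of the plain $t_i$ by more than $\alpha$, a contradiction.
\end{proof}

\subsection{Amplification}

For deterministic mechanisms we can do considerably better. Once a group of traders is known to receive some of the scarce good, it has the means to buy off the next group.

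\begin{theorem}\label{thm:safe}
For all $\alpha,\rho\ge1$ there is a network with $O(\alpha^2\rho\log(6\alpha\rho))$ agents on which no $\rho$-efficient mechanism is $\alpha$-truthful against safe reports.
\end{theorem}

Let $K=\lceil32\alpha^2\rceil$, $P=\lceil\rho\rceil$ and $B=\lceil16\alpha\rho\rceil$. Put $K_0=1$ and $K_k=K$ for $k\ge1$, and define
\[
Q_k=\frac{2^k}{3\alpha\rho},\qquad q_k=\frac{Q_k}{K_k}.
\]
Let $H$ be the least integer with $Q_H>1$, so that $H\le\log_2(6\alpha\rho)$. Set $L_{H+1}=0$. For $k=H,\dots,1$, let $L_k$ be a multiple of $K$ with $L_k\ge8\alpha(L_{k+1}+1)$, and put $\beta_k=Q_{k-1}/L_k\le1/8$.

The network has an agent $w$ and levels $0,\dots,H$. Level $0$ is a single trader $h$. Level $k\ge1$ consists of a $(K,P,L_k)$-line with entry $o_k$, together with $B$ carriers. The number of agents is at most $2+H(K(P+2)+B+1)$, as required. We add the following arcs.
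\begin{itemize}
\item[(i)] Every trader has an \emph{exit} arc to $w$, and $w$ has an arc to $h$. These have capacity $1$.
\item[(ii)] For $1\le k\le H$, every trader of level $k-1$ has a \emph{premium} arc to $o_k$ of capacity $L_k/K_{k-1}$. These arcs have total capacity $L_k$.
\item[(iii)] The last trader of level $k\ge1$ has a forward arc to every carrier of level $k$. Each such carrier has an arc to every trader of level $k-1$. These have capacity $L_k$.
\end{itemize}

The levels above $k$ are entered only by the premium arcs of level $k$, so at most $L_{k+1}$ units leave them. In particular, the traders of level $k$ have a total inflow of at most $L_{k+1}$ from carriers. For $k\ge1$, each of them thus has volume at most $L_k+L_{k+1}\le2L_k$.

The types of a trader of level $k$ are as follows, where arcs that do not exist at her level are ignored.
\begin{itemize}
\item The \emph{plain} type accepts all her arcs. The exit arc has weight $1$, the premium arc $\beta_{k+1}$, and every local or forward arc $q_k/(2L_k)$.
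\item For $k\ge1$, the \emph{bluff} type accepts the exit arc with weight $1$, the local arcs with weight $\beta_k$ and the forward arcs with weight $q_k/(2L_k)$.
\end{itemize}
Again the bluff is safe for the plain type and the threat is safe for the bluff type. To a plain trader of level $k$, the premium arc is worth at most $q_k$, and so are the local and forward arcs together. Consequently,
\begin{equation}\label{eq:three}
\text{a plain trader of level $k$ with utility at least $3q_k$ has exit flow at least $q_k$.}
\end{equation}

\begin{lemma}\label{lem:levels}
Consider a $\rho$-efficient mechanism that is $\alpha$-truthful against safe reports, and let $0\le k\le H$. Suppose that the traders of levels $0,\dots,k$ are plain, while the remaining traders report arbitrarily. Then every trader of level $k$ has exit flow at least $q_k$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, let $h$ report only her exit arc and let $z$ be its flow. The arc $(w,h)$ carries at most $z$, so $1-z$ units can be added to the cycle through $h$ and $w$ without harming anybody. Hence $z\ge1/\rho$. The plain $h$ therefore has utility at least $1/(\alpha\rho)=3q_0$, and (\ref{eq:three}) applies.

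Let $k\ge1$, and write $L=L_k$, $\beta=\beta_k$ and $Q=Q_{k-1}=\beta L$. Fix a trader $t_i$ of level $k$ and change her report to the bluff. We claim that her exit flow $z$ in the resulting exchange is at least $3\alpha q_k$. This suffices, since her plain report then yields utility at least $3q_k$, and (\ref{eq:three}) applies. Assume, to the contrary, that $z<3\alpha q_k$.

\emph{The local flow of $t_i$ is large.} By Lemma~\ref{lem:threat}, a threat would give the bluff type utility at least $\beta L/2=Q/2$. Hence $z+\beta s_i+q_k\ge Q/(2\alpha)$. Since $q_k=2Q/K\le Q/(16\alpha^2)$, we have $z+q_k\le4\alpha q_k\le Q/(4\alpha)$. Thus
\[
s_i\ge2\Delta,\qquad\text{where }\Delta=\frac{L}{8\alpha}\ge L_{k+1}+1 .
\]

\emph{The whole line has room.} Let $f_1,\dots,f_K$ refer to level $k$, and let $f_{K+1}$ be the total volume of its carriers. The difference $f_{j+1}-f_j$ is the inflow of $t_j$ from carriers minus her exit and premium flows. Summed over the level, the former is at most $L_{k+1}$ and the latter at most $L_{k+1}+1$. So any two of the $f_j$ differ by at most $\Delta$. As $f_i\le L-s_i\le L-2\Delta$, we obtain
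\begin{equation}\label{eq:room}
f_j\le L-\Delta\qquad\text{for }j=1,\dots,K+1 .
\end{equation}

\emph{The previous level can pay.} The premium arcs into $o_k$ carry $f_1$ in total, so their unused capacity is at least $\Delta$. Choose amounts $\Delta_t\ge0$ for the traders $t$ of level $k-1$ that fit into these unused capacities and sum to $\Delta$. All traders of levels $0,\dots,k-1$ are still plain. By the induction hypothesis, the exit flow of each such $t$ is therefore at least
\[
q_{k-1}=\beta L/K_{k-1}\ge\beta\Delta_t .
\]

\emph{The improvement.} We change the exchange as follows.
\begin{itemize}
\item[(a)] For each trader $t$ of level $k-1$, raise her premium flow by $\Delta_t$ and lower her exit flow by $\beta\Delta_t$. Raise the exit flow of $t_i$ by $\beta\Delta$.
\item[(b)] Using Lemma~\ref{lem:push}, raise $f_j$ by $\Delta$ for $j\le i$, and by $(1-\beta)\Delta$ for $i<j\le K$.
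\item[(c)] Send $(1-\beta)\Delta$ units from $t_K$ to a carrier $b$ of level $k$ of least volume. Send $(1-\beta)\Delta_t$ units from $b$ to each trader $t$ of level $k-1$.
\end{itemize}
Flow is conserved at every agent. The volume of $w$ is unchanged, so no exit arc exceeds its capacity. All other capacities are respected by (\ref{eq:room}) and the choice of the $\Delta_t$.

Nobody is worse off. No passive agent loses volume. A trader of level $k-1$ is indifferent, since her premium arc has weight $\beta$. Trader $t_i$ gains $\beta\Delta$ on her exit arc, loses $\Delta$ local units of weight $\beta$, and receives more forward flow. Every other trader of level $k$ gains at least as much forward flow as she loses local flow, and the two have equal weight. The remaining traders are unaffected.

Finally, carrier $b$ had volume at most $L/B$, and she gains
\[
(1-\beta)\Delta\ >\ \frac{L}{16\alpha}\ \ge\ \rho\,\frac LB .
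\]
This contradicts $\rho$-efficiency and proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Suppose that such a mechanism exists and let all traders be plain. By Lemma~\ref{lem:levels}, the exit flows of level $H$ sum to at least $Kq_H=Q_H>1$. But the only arc leaving $w$ has capacity $1$.
\end{proof}

\section{Implications and further work}\label{sec:end}

Under additive utilities, every Pareto optimal mechanism for balanced exchange has an incentive ratio that is polynomial in the number of agents. This includes any rule that maximises the total reported weight. One may hope that a planner with statistical knowledge of the agents can do better.

Given a prior over profiles, call a mechanism \emph{Bayesian $\alpha$-truthful} if the defining inequality holds in expectation over the types of the other agents, who report truthfully.

\begin{corollary}
Theorems~\ref{thm:all} and~\ref{thm:lottery} also hold for Bayesian $\alpha$-truthfulness, under a known prior with independent types and at most three types per agent.
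\end{corollary}

\begin{proof}
Let each trader independently have the bluff type and the threat type with probability $\varepsilon$ each, and the plain type otherwise. The two proofs use only profiles in which at most one trader is not plain, and these have positive probability. They use only two incentive constraints, from plain to bluff and from bluff to threat, both with all other traders plain.

The other traders are all plain with probability at least $1-2K\varepsilon$, and utilities are bounded on a fixed network. The Bayesian constraints therefore imply the two constraints used, up to an additive error that tends to zero with $\varepsilon$, uniformly over mechanisms. Both proofs tolerate such an error. Their final contradictions are strict inequalities, and the bound $s_i\ge N(1-z_i)+1$ exceeds what Lemma~\ref{lem:buy} requires.
\end{proof}

The same slack shows that Theorem~\ref{thm:all} survives if unacceptable goods have a sufficiently small negative value, since a bluffer receives at most $L$ units of them.

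Theorem~\ref{thm:all} also holds for indivisible goods, with efficiency defined among integral exchanges. Its capacities are integers, and the changes made in Lemmas~\ref{lem:push}, \ref{lem:threat} and~\ref{lem:buy} can be taken integral whenever the given exchange is. The upper bound of Theorem~\ref{thm:upper}, on the other hand, needs divisibility or lotteries.

Three entries of Table~\ref{tab} are not matched by our upper bound, and we do not know whether a sublinear ratio is attainable in any of them. Our lower bounds also rely on improvements that trade many units of one good for one unit of another. They therefore leave open whether a constant incentive ratio is compatible with the lexicographic Pareto optimality of \cite{EMS}, which is characterised by one-for-one improvements.

\end{document}
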